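# Non-Convex Promises, Universality and Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained convex minimization when a global minimizer is promised to lie in a given set, which need not be convex. Replacing this set by its convex hull can cost polynomial factors. Suppose that the minimizer is $s$-sparse and that regularity is measured in the $\ell_1$ norm. We give one method whose error after $T$ queries is, up to logarithms, **(i)** $s/T^3$ for smooth objectives, **(ii)** $\sqrt s/T$ for non-smooth objectives, and **(iii)** $1/\sqrt T$ under noisy gradients. For the convex hull, the optimal rates in the first two settings are $1/T^2$ and $1/\sqrt T$.

The method knows neither $s$ nor the setting, and it needs no growth condition. We prove matching lower bounds for randomized methods at every level of approximate sparsity, and we exhibit the same gap in the Euclidean norm. Our bounds count oracle calls; the running time is exponential in general.

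## 1 Introduction

Accelerated methods minimize smooth convex functions at the rate $1/T^2$, and universal methods do so without being told that the function is smooth (Nesterov, 2015). The AcceleGrad method of Levy, Yurtsever and Cevher (2018) is universal and also tolerates noise.

Its setting has an unusual feature. AcceleGrad receives a compact convex set $\mathcal K$, but this set is not a constraint, and both the queries and the output may leave it. It is only a *promise* about the location of a global minimizer.

A promise has no reason to be convex. The most common prior knowledge about a solution, sparsity, is not. One can always pass to the convex hull, and we ask: *how much is lost by doing so?*

Take an objective that is $G$-Lipschitz or $\beta$-smooth in the $\ell_1$ norm, the standard geometry for sparse problems. In dimension $d\ge 50T$, we show that the minimax errors are as follows, up to factors polylogarithmic in $d$ and $T$.

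| Promise on the minimizer $x^*$ | Lipschitz | Smooth |
|---|---|---|
| $\Vert x^*\Vert_1\le R$ (classical) | $GR/\sqrt T$ | $\beta R^2/T^2$ |
| $\Vert x^*\Vert_p\le R$, with $2/3\le p<1$ | $GR/T^{1/p-1/2}$ | $\beta R^2/T^{2/p}$ |
| $\Vert x^*\Vert_p\le R$, with $0<p\le 2/3$ | $GR/T$ | $\beta R^2/T^3$ |
| $\Vert x^*\Vert_1\le R$ and $s$-sparse, $s\le T$ | $GR\sqrt s/T$ | $\beta R^2s/T^3$ |

All four sets have the same convex hull. Our contributions are the following.

- We design a method, PromiseGrad, that accepts any compact promise set in any norm. Its error is $\tilde O(G\Gamma/T)$ in the Lipschitz case and $\tilde O(\beta\Gamma^2/T^3)$ in the smooth case, where $\Gamma$ measures the cost of describing a point of the set.
- In every $\ell_q$ norm with $1\le q\le2$, the method adapts to the unknown compressibility of the minimizer. With a safeguard it also attains the optimal stochastic rate.
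- We show that these rates are optimal for every compressibility profile.
- In the Euclidean norm, we construct a finite set with rates $\tilde O(1/T)$ and $\tilde O(1/T^3)$. On its hull, the rates of AcceleGrad are optimal up to logarithms.

The method couples a gradient sequence with an online learner, as AcceleGrad does. Regret on linear losses cannot tell a set from its hull, so we give the learner hinge losses. A candidate minimizer must then agree with the observed gradients round by round, and not only on average.

Section 2 introduces the setting and the learner. Sections 3 and 4 treat exact and noisy gradients, and Section 5 gives the lower bounds.

**Related Work:** The first row of the table is classical (Nemirovski and Yudin, 1983; Nesterov, 2005; Guzmán and Nemirovski, 2015). Universal methods after AcceleGrad attain the classical rates under convex constraints and noise, including in the $\ell_1$ geometry (Kavis et al., 2019; Antonakopoulos et al., 2022; Rodomanov et al., 2024). Guzmán (2015) and Loginov et al. (2026) consider convex sets whose shape differs from the norm that measures regularity. Our case $q=2$ depends only on the $\ell_1$ ball and belongs to that line of work, so we claim no novelty for it.

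Non-convex promises have been used for integral minimizers (Jiang, 2021) and for submodular functions with sparse minimizers (Graur et al., 2023). Fast rates in sparse estimation usually assume restricted strong convexity (Agarwal et al., 2012). To our knowledge, the last three rows of the table are new.

Several ingredients are borrowed. The coupling follows Allen-Zhu and Orecchia (2017), Levy et al. (2018) and Cutkosky (2019). We combine it with normalized gradients (Levy, 2017) and with null steps as in bundle methods. Our learner is closest to that of Daskalakis and Golowich (2022), who bound the loss of a proper learner in realizable online regression by an integral of fat-shattering dimensions. We prove directly a bound of this type that allows the comparator to have positive loss, using chaining (Cesa-Bianchi and Lugosi, 1999). For a finite set, the non-smooth rate $\log|\mathcal K|/T$ can also be deduced from second-order regret bounds (Cesa-Bianchi et al., 2007; van Erven and Koolen, 2016).

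## 2 Setting and Preliminaries

We minimize a convex function $f:\mathbb R^d\to\mathbb R$. A method may query any point, and it receives a subgradient there. It is given a compact set $\mathcal K$ that contains a global minimizer $x^*$. We fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$.

**Definition 2.1 (regularity).** For $\nu\in[0,1]$, the function $f$ is *$(\nu,L)$-regular* if
$$f(y)\le f(x)+g\cdot(y-x)+L\|y-x\|^{1+\nu}\qquad\text{for all }x,y\text{ and all }g\in\partial f(x).$$

A $G$-Lipschitz function is $(0,2G)$-regular, and a $\beta$-smooth function is $(1,\beta/2)$-regular. Since $0\in\partial f(x^*)$,
$$f(y)-f(x^*)\le L\|y-x^*\|^{1+\nu}.\tag{1}$$

We measure the size of $\mathcal K$ through random approximations of its points.

**Definition 2.2 (description cost).** Fix a horizon $n\ge2$. A finite set $\mathcal C\subset\mathbb R^d$ is a *$\rho$-codebook* for $\mathcal K$ if every $u\in\mathcal K$ has a random code $\tilde u\in\mathcal C$ such that
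$$\Pr\big(|g\cdot(\tilde u-u)|>\rho\big)\le 1/n\qquad\text{for each fixed }g\text{ with }\|g\|_*\le1 .$$
Let $J=\lceil\log_2n\rceil$. The set $\mathcal K$ has *description cost at most $\Gamma$* if there are a positive $D\ge\operatorname{diam}\mathcal K$ and $\rho_j$-codebooks $\mathcal C_j$, where $\rho_j=2^{-j}D$, such that
$$D+\sum_{j=0}^J\rho_j\ln|\mathcal C_j|\le\Gamma .$$

A code need not be close to its point in norm. Codebooks can therefore be much smaller than nets.

**The Learner:** Fix a finite $(D/n)$-net $\mathcal N\subseteq\mathcal K$. For a distribution $P$ on $\mathcal N$, let $S_jP$ be the law of the code in $\mathcal C_j$ of a point $u\sim P$. Define
$$\Psi(P)=\sum_{j=0}^J\rho_j\,\mathrm{KL}\big(S_jP\,\|\,\mathrm{Unif}(\mathcal C_j)\big).$$

> **Algorithm 1: Multi-Scale Exponential Weights**
>
> **For** $t=1,\dots,n$:
> 1. Choose $P_t$ minimizing $F_t(P)=\Psi(P)+\sum_{\tau<t}\mathbf E_P\ell_\tau$.
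> 2. Predict $z_t=\mathbf E_{u\sim P_t}[u]$ and receive a loss function $\ell_t$.

This learner is deterministic, since it uses only the laws of the codes. Its guarantee is proved in Appendix A.

**Theorem 2.1.** *Suppose each loss has the form $\ell_t(u)=(v_t\cdot u-c_t)_+$ with $\|v_t\|_*\le1$, possibly chosen after $z_t$. Then for every $u\in\mathcal K$,*
$$\sum_{t=1}^n\ell_t(z_t)\le12\sum_{t=1}^n\ell_t(u)+33\Gamma .$$

**Notation:** We write $f^*=f(x^*)$, and $|x|_{(1)}\ge|x|_{(2)}\ge\cdots$ for the sorted magnitudes of the entries of $x$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $d$ and $T$. We assume that $T$ exceeds an absolute constant.

## 3 Offline Setting

Here the subgradients are exact. PromiseGrad uses the parameters
$$\gamma=66\Gamma/n,\qquad\theta=2\big(n^{144/n}-1\big).\tag{2}$$
They do not depend on $\nu$ or $L$, and $1/n\le\theta=O(\log n/n)$.

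> **Algorithm 2: PromiseGrad**
>
> **Input:** horizon $n$, set $\mathcal K$ of description cost at most $\Gamma$, initial point $y_0$.
>
> **For** $t=1,\dots,n$:
> 1. Get $z_t$ from Algorithm 1, and set $x_t=(y_{t-1}+\theta z_t)/(1+\theta)$.
> 2. Query $g_t\in\partial f(x_t)$. If $g_t=0$, output $x_t$ as $y_n$ and stop.
> 3. Set $\hat g_t=g_t/\|g_t\|_*$ and $a_t=\hat g_t\cdot(z_t-x_t)$.
> 4. If $a_t\ge\gamma$, set $y_t=y_{t-1}$. Otherwise set $y_t=x_t-\theta\gamma e_t$, where $\|e_t\|=\hat g_t\cdot e_t=1$.
> 5. Set $m_t=\max\{\gamma,-a_t\}$, and send to Algorithm 1 the loss
> $$\ell_t(u)=\frac{\gamma}{m_t}\big(m_t-\hat g_t\cdot(z_t-u)\big)_+ .$$
>
> **Output:** $y_n$.

**Theorem 3.1.** *Let $f$ be convex and $(\nu,L)$-regular, with a global minimizer in $\mathcal K$. Then Algorithm 2, with $n=T$ and $y_0\in\mathcal K$, ensures*
$$f(y_T)-f^*\le O\!\left(\frac{L(\Gamma\log T)^{1+\nu}}{T^{1+2\nu}}\right).$$

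**Remark:** For a finite set we may take $\mathcal N=\mathcal C_j=\mathcal K$ and $\tilde u=u$. This gives $\Gamma=D(1+2\ln|\mathcal K|)$ in every norm. Algorithm 1 then becomes ordinary exponential weights. For $\mathcal K$ the set of vertices of the $\ell_1$ ball, a round in the $\ell_1$ norm costs $O(d)$ operations.

We now turn to compressible minimizers. Let the norm be $\ell_q$ with $1\le q\le2$, and define
$$\kappa=\frac1q-\frac12,\qquad \Lambda_T(x)=\max_{1\le s\le T}\;s^{\kappa}\sum_{i\ge s}|x|_{(i)} .$$
Every $x$ satisfies $\|x\|_1\le\Lambda_T(x)\le T^\kappa\|x\|_1$. An $s$-sparse $x$ satisfies $\Lambda_T(x)\le s^\kappa\|x\|_1$.

**Theorem 3.2.** *There is a deterministic $T$-query method, given only $T$, $q$ and a bound $R\ge\|x^*\|_1$, with the following guarantee. For every convex $f$ that is $(\nu,L)$-regular in $\ell_q$, its output $\hat x$ satisfies*
$$f(\hat x)-f^*\le\tilde O\!\left(\frac{L\Lambda^{1+\nu}}{T^{1+2\nu}}\right),\qquad \Lambda=\max\{\Lambda_T(x^*),\,R/T\}.$$

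For $q=1$ we always have $\Lambda\le R\sqrt T$. So, up to logarithms, the method also matches mirror descent and its accelerated version when $x^*$ is dense.

### 3.1 Analysis

Both theorems rest on the following bound for one run. Write $\delta_t=f(y_t)-f^*$ and $E=L(\theta\gamma)^{1+\nu}$.

**Lemma 3.1.** *For any $\mathcal K$ and any $y_0$, Algorithm 2 satisfies $\delta_n\le\delta_0+nE$. If $\mathcal K$ contains a global minimizer, then $\delta_n\le\delta_0/n^3+nE$.*

*Proof.* We may assume that no $g_t$ vanishes.

**(a) Every round loses at most $E$:** If $a_t\ge\gamma$, then $\delta_t=\delta_{t-1}$. Otherwise, regularity gives
$$f(y_t)\le f(x_t)-\theta\gamma\|g_t\|_*+E.\tag{3}$$
Since $x_t-y_{t-1}=\theta(z_t-x_t)$, convexity gives $f(x_t)\le f(y_{t-1})+\theta a_t\|g_t\|_*$. Hence
$$\delta_t\le\delta_{t-1}-\theta(\gamma-a_t)\|g_t\|_*+E\le\delta_{t-1}+E.\tag{4}$$
This proves the first claim.

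**(b) Active rounds contract:** Let $x^*\in\mathcal K$, and put $b_t=\hat g_t\cdot(x_t-x^*)$. By convexity,
$$b_t\|g_t\|_*\ge f(x_t)-f^*\ge0.\tag{5}$$
Since $-a_t\le m_t$,
$$\ell_t(x^*)=\frac\gamma{m_t}(m_t-a_t-b_t)_+\le2\gamma.$$
Call round $t$ *active* if $\ell_t(x^*)>0$. An active round has $0\le b_t<m_t-a_t$. This forces $a_t<\gamma$, and then $b_t\le2(\gamma-a_t)$ for either value of $m_t$. By (5) and (3),
$$(\gamma-a_t)\|g_t\|_*\ge\tfrac12\big(f(x_t)-f^*\big)\ge\tfrac12(\delta_t-E).$$
Substituting into (4) and rearranging gives
$$\delta_t\le\frac{\delta_{t-1}}{1+\theta/2}+E.$$

**(c) Many rounds are active:** We have $\ell_t(z_t)=\gamma$ in every round. If $N_{\rm act}$ rounds are active, Theorem 2.1 gives
$$n\gamma\le24\gamma N_{\rm act}+33\Gamma=24\gamma N_{\rm act}+n\gamma/2 .$$
Thus $N_{\rm act}\ge n/48$.

**Final Bound:** By (2), $(1+\theta/2)^{n/48}=n^3$. Unrolling the recursions in (a) and (b) proves the second claim. ∎

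**Remark:** The optimality of $x^*$ was used only through $f(x_t)\ge f(x^*)$. So even without a promise, for each $u\in\mathcal K$ with $f(u)\le f(y_0)$, one of the points $x_1,\dots,x_n,y_n$ has value at most $f(u)+(f(y_0)-f(u))/n^3+nE$.

*Proof of Theorem 3.1.* By (1), $\delta_0\le L\Gamma^{1+\nu}$. By (2), $\theta\gamma=O(\Gamma\log T/T^2)$. Apply Lemma 3.1. ∎

For Theorem 3.2 we need the description cost of compressible vectors. We bound it in Appendix B by randomized rounding.

**Lemma 3.2.** *Let $2\le n\le T$. In the $\ell_q$ norm, every compact subset of $\{x:\Lambda_T(x)\le\Lambda\}$ has description cost at most $C\Lambda\ln^2(n)\ln(dn)$, where $C\ge10$ is an absolute constant.*

*Proof of Theorem 3.2.* Let $I=\lceil2\log_2T\rceil$ and $n=\lfloor T/(I+1)\rfloor$. For $i=0,\dots,I$, define
$$\Lambda_i=2^{-i}RT,\qquad\mathcal K_i=\{x:\|x\|_1\le R,\ \Lambda_T(x)\le\Lambda_i\}.$$
Run Algorithm 2 on $\mathcal K_0,\dots,\mathcal K_I$ in this order, with $\Gamma$ taken from Lemma 3.2. Start the first run at $0$ and each later run at the previous output.

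Let $E_i$ be the value of $E$ in run $i$, so that $2E_{i+1}\le E_i\le4E_{i+1}$. Let $i^*$ be the last index with $x^*\in\mathcal K_{i^*}$. It exists because $x^*\in\mathcal K_0$, and it satisfies $\Lambda_{i^*}\le2\Lambda$.

We claim that the error after run $i\le i^*$ is at most $2nE_i$. The initial error is at most $LR^{1+\nu}$ by (1). In run $0$ we have $\theta\gamma\ge R/n^2$, so $LR^{1+\nu}/n^3\le nE_0$, and the claim holds for $i=0$. For the inductive step, Lemma 3.1 bounds the error by $2nE_{i-1}/n^3+nE_i\le2nE_i$.

By the first part of Lemma 3.1, the remaining runs add at most $\sum_{i>i^*}nE_i\le nE_{i^*}$. The final error is thus at most $3nE_{i^*}=\tilde O(L\Lambda^{1+\nu}/T^{1+2\nu})$. ∎

## 4 Stochastic Setting

**Setup:** We use the noisy oracle of Levy et al. (2018), in the $\ell_q$ norm. The function $f$ is $G$-Lipschitz. A query at $x$ returns $\tilde g$ with $\|\tilde g\|_*\le G$, whose conditional mean given the past lies in $\partial f(x)$.

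Normalization biases noisy gradients. We therefore add a safeguard, which does not need to know whether noise is present.

**Theorem 4.1.** *There is a $T$-query method, given only $T$, $q$ and $R\ge\|x^*\|_1$, that satisfies the bound of Theorem 3.2 under exact gradients and ensures $\mathbf E f(\hat x)-f^*\le\tilde O(GR/\sqrt T)$ under noisy gradients.*

*Proof.* Split the queries into three equal parts.

First run the method of Theorem 3.2, and call its output $a$. Let $\gamma_0=\tilde O(R)$ be the value of $\gamma$ in its first run. Since $\|z_t\|\le R$, step 4 preserves the inequality $\|y_t\|\le R+(1+\theta)\gamma_0$, whatever the oracle returns. Hence $\|a\|=\tilde O(R)$.

Next run AdaHedge (de Rooij et al., 2014) on the $2d$ vertices of the $\ell_1$ ball of radius $R$. Query its mean, and use the losses $u\mapsto\tilde g\cdot u$. AdaHedge needs no tuning and has regret $O(GR\sqrt{T\log(2d)})$ on such losses. The average $b$ of its queries therefore satisfies $\mathbf Ef(b)-f^*=\tilde O(GR/\sqrt T)$.

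Finally, minimize $\phi(\lambda)=f(b+\lambda(a-b))$ over $[0,1]$ by $K=\lceil5\log_2T\rceil$ bisection steps. Each step averages $m=\lfloor T/(3K)\rfloor$ observed slopes at the midpoint and discards the half that appears to be uphill. Let $\hat x$ correspond to any point of the last interval.

In step $i$, the average differs from a subgradient of $\phi$ by some error $\epsilon_i$. By convexity, this step raises the minimum over the current interval by at most $2^{-i}|\epsilon_i|$. So
$$f(\hat x)\le\min\{f(a),f(b)\}+\sum_{i=1}^K2^{-i}|\epsilon_i|+T^{-5}\operatorname{Lip}\big(\phi|_{[0,1]}\big).$$

Under noise, $\mathbf E|\epsilon_i|\le G\|a-b\|/\sqrt m$, and the Lipschitz constant is at most $G\|a-b\|$. Comparing with $f(b)$ gives the stochastic bound.

Under exact gradients, $\epsilon_i=0$. By convexity and (1), the Lipschitz constant is at most $\max\{\phi(-1),\phi(2)\}-f^*=\tilde O(LR^{1+\nu})$. Comparing with $f(a)$ gives the bound of Theorem 3.2. ∎

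**Remark:** Sparsity cannot improve the stochastic rate. The classical $\Omega(GR/\sqrt T)$ lower bound (Nemirovski and Yudin, 1983) needs only the two functions $\epsilon|x_1\pm R|$, with $\epsilon$ of order $G/\sqrt T$. Both have $1$-sparse minimizers.

## 5 Lower Bounds

The next theorem allows randomization, function values, and queries anywhere in $\mathbb R^d$. It is proved in Appendix C.

**Theorem 5.1.** *Let $1\le q\le2$, $\nu\in[0,1]$, $1\le s\le T$ and $d\ge50T$. For every randomized $T$-query first-order method, there is a convex $f$, $(\nu,L)$-regular in $\ell_q$, such that*
$$\mathbf Ef(\hat x)-f^*\ge\Omega\!\left(\frac{L(Rs^\kappa)^{1+\nu}}{T^{1+2\nu}\log^{2\nu}T}\right).$$
*This $f$ has an $s$-sparse global minimizer with $\|x^*\|_1\le R$ and $\|x^*\|_2\le R/\sqrt s$.*

**Corollary 5.1.** *Let $R_1\ge R_2\ge\dots\ge0$ and $d\ge50T$. Under the promise that $\sum_{i\ge s}|x^*|_{(i)}\le R_s$ for all $s$, the minimax error is*
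$$\tilde\Theta\!\left(\frac{L\,\big(\max_{s\le T}s^\kappa R_s\big)^{1+\nu}}{T^{1+2\nu}}\right).$$
*The same formula holds under the promise $\|x^*\|_p\le R$, for $0<p\le1$, with $R_s=Rs^{1-1/p}$.*

*Proof.* Theorem 3.2 gives the upper bound. For the $\ell_p$ ball, it applies because
$$\sum_{i\ge s}|x|_{(i)}\le|x|_{(s)}^{1-p}R^p\le Rs^{1-1/p}.$$
Both promise sets contain every $s$-sparse vector of $\ell_1$ norm at most $R_s$. Theorem 5.1, at the maximizing $s$, gives the lower bound. ∎

Taking $q=1$ yields the table in the introduction. For $q=2$ we have $\kappa=0$, so in the Euclidean norm sparsity is worth no more than its hull. Other Euclidean promises are worth much more, as we show in Appendix D.

**Theorem 5.2.** *Let $d=50T$. There is a finite subset $\mathcal K$ of the Euclidean unit ball with the following properties, for all $\nu\in[0,1]$ and regularity measured in $\ell_2$.*

1. *Under the promise $x^*\in\mathcal K$, one deterministic method has error $\tilde O(L/T^{1+2\nu})$.*
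2. *Under the promise $x^*\in\operatorname{conv}\mathcal K$, every randomized method has worst-case expected error $\tilde\Omega(L/T^{(1+3\nu)/2})$.*

## 6 Conclusion and Future Work

Convexifying prior knowledge about a minimizer can cost a factor $\sqrt T$ for non-smooth objectives and a factor $T$ for smooth ones. For compressible minimizers we determined the cost up to logarithms, and a single universal method avoids it.

Two questions remain. We do not know whether the sparse rates can be reached in time polynomial in both $s$ and $d$. We also have no formula for the minimax error of an arbitrary promise set, for which Theorem 3.1 is only an upper bound.

## A Proof of Theorem 2.1

For distributions $P,Q$ on $\mathcal N$, write $B(Q,P)=\sum_j\rho_j\,\mathrm{KL}(S_jQ\,\|\,S_jP)$.

**Lemma A.1.** *If $\ell(u)=(v\cdot u-c)_+$ with $\|v\|_*\le1$, then*
$$\mathbf E_P\ell\le12\big(\mathbf E_Q\ell+B(Q,P)\big)+21D/n .$$

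*Proof.* Subtracting $\min_{\mathcal N}\ell$ leaves a loss of the same form on $\mathcal N$, and adding it back preserves the inequality. So we may assume $0\le\ell\le D$ on $\mathcal N$.

Let $A_j=\{w\in\mathcal C_j:v\cdot w-c>2\rho_j\}$. By the codebook property,
$$P(\ell>3\rho_j)\le S_jP(A_j)+1/n,\qquad S_jQ(A_j)\le Q(\ell>\rho_j)+1/n .$$
Apply the variational inequality $\mathrm{KL}(\mu'\|\mu)\ge\mathbf E_{\mu'}\varphi-\ln\mathbf E_\mu e^\varphi$ to $\varphi=-\mathbf 1_A$. It gives $\mu(A)\le2\mu'(A)+2\,\mathrm{KL}(\mu'\|\mu)$. Therefore
$$P(\ell>3\rho_j)\le2Q(\ell>\rho_j)+2\,\mathrm{KL}(S_jQ\,\|\,S_jP)+3/n.\tag{6}$$

Summing geometric series gives the pointwise bounds
$$\ell\le3\rho_J+\sum_j3\rho_j\mathbf 1[\ell>3\rho_j],\qquad\sum_j\rho_j\mathbf 1[\ell>\rho_j]\le2\ell .$$
Multiply (6) by $3\rho_j$ and sum over $j$. Since $\rho_J\le D/n$ and $\sum_j\rho_j\le2D$, we obtain $\mathbf E_P\ell\le12\,\mathbf E_Q\ell+6B(Q,P)+21D/n$. ∎

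*Proof of Theorem 2.1.* We first show that every $Q$ satisfies
$$F_t(Q)\ge F_t(P_t)+B(Q,P_t).\tag{7}$$
For $\mu_\lambda=(1-\lambda)\mu+\lambda\mu'$ and any positive reference distribution $\pi$,
$$(1-\lambda)\mathrm{KL}(\mu\|\pi)+\lambda\mathrm{KL}(\mu'\|\pi)=\mathrm{KL}(\mu_\lambda\|\pi)+(1-\lambda)\mathrm{KL}(\mu\|\mu_\lambda)+\lambda\mathrm{KL}(\mu'\|\mu_\lambda).$$
With $P^\lambda=(1-\lambda)P_t+\lambda Q$, this identity yields
$$(1-\lambda)F_t(P_t)+\lambda F_t(Q)\ge F_t(P^\lambda)+\lambda B(Q,P^\lambda).$$
Use $F_t(P^\lambda)\ge F_t(P_t)$, divide by $\lambda$, and let $\lambda\downarrow0$. Lower semicontinuity of KL gives (7).

Now apply (7) with $Q=P_{t+1}$, then Lemma A.1, and then Jensen's inequality:
$$\min F_{t+1}-\min F_t\ge\mathbf E_{P_{t+1}}\ell_t+B(P_{t+1},P_t)\ge\tfrac1{12}\big(\ell_t(z_t)-21D/n\big).$$
We have $\min F_1\ge0$. The losses are $1$-Lipschitz, so the point mass at the net point nearest to $u$ shows that
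$$\min F_{n+1}\le\sum_j\rho_j\ln|\mathcal C_j|+\sum_t\ell_t(u)+D\le\sum_t\ell_t(u)+\Gamma .$$
Summing over $t$ and using $D\le\Gamma$ completes the proof. ∎

## B Proof of Lemma 3.2

We use a variant of Maurey's empirical method (Pisier, 1981). Fix an integer $1\le k\le n$, and set $\Delta=\Lambda k^{-1-\kappa}$ and $\zeta=2\ln(4n)$. Given $u$ with $\Lambda_T(u)\le\Lambda$, round each coordinate to an adjacent multiple of $\Delta$, independently and without bias. Call the result $\tilde u$.

Let $p_i=\min\{1,|u_i|/\Delta\}$. Then $\Pr(\tilde u_i\ne0)=p_i$ and $\operatorname{Var}\tilde u_i\le\Delta^2p_i$. Moreover,
$$\sum_ip_i\le k-1+\frac1\Delta\sum_{i\ge k}|u|_{(i)}\le2k .$$

**(a) Accuracy:** Let $\|g\|_*\le1$. Hölder's inequality and $p_i\le1$ give $\sum_ig_i^2p_i\le(\sum_ip_i)^{2\kappa}\le2k^{2\kappa}$. So $g\cdot(\tilde u-u)$ has variance at most $2(\Lambda/k)^2$, and each of its summands is at most $\Lambda/k$ in absolute value. By Bernstein's inequality,
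$$\Pr\big(|g\cdot(\tilde u-u)|>\zeta\Lambda/k\big)\le2\exp\!\Big(-\frac{\zeta^2}{4+2\zeta/3}\Big)\le2e^{-\zeta/2}=\frac1{2n}.$$

**(b) Size:** The number $Z$ of non-zero entries of $\tilde u$ satisfies $\mathbf Ee^Z\le e^{4k}$. Hence $\Pr(Z>4k+\zeta)\le1/(2n)$, and on this event we replace $\tilde u$ by $0$. A non-zero entry has at most $4dn^2$ choices of position and value. We have thus built a $(\zeta\Lambda/k)$-codebook whose log-size is at most $(4k+\zeta)\ln(5dn^2)$.

**Final Bound:** Take $D=2\zeta\Lambda$. This exceeds the diameter because $\|u\|_q\le\|u\|_1\le\Lambda$. At scale $\rho_j$ use $k=\max\{1,2^{j-1}\}$, which is at most $n$. The description cost is then at most
$$D+D\big(4(J+1)+2\zeta\big)\ln(5dn^2)=O\big(\Lambda\ln^2(n)\ln(dn)\big).\qquad∎$$

## C Proof of Theorem 5.1

We hide the minimizer in one of $m$ blocks of coordinates, so that ruling out a block takes about $s$ queries. The local smoothing follows the approach of Guzmán and Nemirovski (2015), and the treatment of random signs follows Braun et al. (2017).

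**(a) Affine pieces:** Let $k$ be the largest power of two not exceeding $s$. Put $m=\lceil24(T+1)/k\rceil$ and $N=mk\le49T$. Set
$$A=\frac R{2\sqrt k},\qquad\varepsilon=\frac A{8m},\qquad\omega=\frac\varepsilon{\ln(4N)},\qquad\mu=\frac\omega N .$$
Split the first $N$ coordinates of $x$ into blocks $x^1,\dots,x^m\in\mathbb R^k$. Let $h_1,\dots,h_k\in\{\pm1\}^k$ be the rows of a Hadamard matrix. For $i\in\mathcal I=\{2,\dots,k\}$, define
$$\lambda_b=h_1\cdot x^b/\sqrt k,\qquad w_{b,i}=h_i\cdot x^b .$$
Draw uniform signs $\xi_{b,i}$ and exponential offsets $o_{b,i}$ of mean $\omega$, all independent. The pieces are the constant $2\mu$ and the affine functions
$$v_0=\frac1m\Big(A-\sum_b\lambda_b\Big),\qquad v_{b,i}=\lambda_b+\xi_{b,i}w_{b,i}-o_{b,i},\qquad v_b=\lambda_b-\max_{i\in\mathcal I}o_{b,i}.$$
If $k=1$, take $\mathcal I=\{1\}$ and $w_{b,1}=0$, and regard $v_{b,1}$ and $v_b$ as one piece. In all cases $|\mathcal I|\ge k/2$. Every piece is $G_0$-Lipschitz in $\ell_q$, where $G_0=2k^{1/2-\kappa}$.

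**(b) Smoothing:** Let $r=1+1/\ln(4N)$. For a vector $v$ with at most $4N$ entries, define
$$\operatorname{smax}(v)=\max_{\pi\in\text{simplex}}\Big\{\pi\cdot v-\frac\mu2\|\pi\|_r^2\Big\}\in[\max v-\mu/2,\ \max v].$$
The function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex in $\ell_r$ (Ball et al., 1994), and $\|\cdot\|_1\le e\|\cdot\|_r$ in this dimension. By duality, smax is convex, $1$-Lipschitz and $(e^2\ln(4N)/\mu)$-smooth in $\ell_\infty$. Its gradient is the maximizer $\pi$.

On the simplex, the partial derivatives of $\frac\mu2\|\pi\|_r^2$ lie in $[0,\mu]$. The optimality conditions therefore give zero weight to every entry below $\max v-\mu$. We call such entries *irrelevant*. Deleting them changes neither the value nor the other weights.

Let $f_0$ be the smax of all the pieces, and let $f_b$ be the smax of all the pieces except $v_b$. These functions are convex, $G_0$-Lipschitz and $\beta_0$-smooth in $\ell_q$, where $\beta_0=e^2G_0^2\ln(4N)/\mu$.

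**(c) Minimizers:** Let $x^*$ be supported on block $b$, with $\lambda_b=A$ and $w_{b,i}=-\xi_{b,i}A$ for $i\ge2$. Orthogonality of the rows gives $\|x^*\|_2^2\le2A^2$. Hence $\|x^*\|_1\le R$ and $\|x^*\|_2\le R/\sqrt s$.

At $x^*$, every non-constant piece of $f_b$ is at most $0$, and so is irrelevant. Thus $\nabla f_b(x^*)=0$, and $x^*$ is a global minimizer with $f_b(x^*)\le2\mu$.

In contrast, $\max\{v_0,\max_b\lambda_b\}\ge A/(2m)=4\varepsilon$ everywhere. With probability at least $3/4$, all offsets are at most $\varepsilon$. On that event,
$$f_0(x)\ge3\varepsilon-\mu/2\ge\min f_b+\varepsilon\qquad\text{for all }x\text{ and }b.\tag{8}$$

**(d) A query reveals little:** Fix the random bits of the method and run it on $f_0$. Count its output as query $T+1$. Initially all indices $j=(b,i)$ are hidden. At each query put $U_j=\lambda_b+|w_j|-o_j$, and reveal pairs $(o_j,\xi_j)$ in two stages.

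1. Reveal hidden indices in decreasing order of $U_j$, until one has $v_j=U_j$ or none is left. In the first case, call this value $U$.
2. Reveal every remaining hidden index with $U_j\ge U-\mu$.

If $j=(b,i)$ is still hidden, then both $v_j$ and $v_b$ are at most $U_j<U-\mu$, so both are irrelevant. All other pieces are known. The oracle's answer, and hence the next query, is therefore determined by the revealed data.

By induction, given the revealed data, the hidden variables remain independent. Each hidden sign is uniform, and each hidden offset is conditioned only to exceed a known number.

In stage 1 the order does not depend on the signs, so each index ends the stage with probability at least $1/2$. In stage 2, memorylessness shows that each index is revealed with probability at most $\mu/\omega=1/N$. A query thus reveals at most $3$ indices in expectation. The expected number of fully revealed blocks at the end is at most $6(T+1)/k\le m/4$.

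**Final Bound:** Choose $b$ uniformly and independently. With probability at least $3/4$, block $b$ keeps a hidden index throughout. Then $v_b$ is irrelevant at every query, so the runs on $f_b$ and $f_0$ coincide and $f_b(\hat x)=f_0(\hat x)$. By (8), the error on $f_b$ is at least $\varepsilon$ with probability at least $1/2$. Some fixed instance therefore has expected error at least $\varepsilon/2$.

Being $G_0$-Lipschitz and $\beta_0$-smooth, this instance is $(\nu,L_0)$-regular with $L_0=(2G_0)^{1-\nu}(\beta_0/2)^\nu$. After multiplying it by $L/L_0$, the expected error is
$$\Omega\!\left(\frac{L(\varepsilon/G_0)^{1+\nu}}{(N\ln^2(4N))^\nu}\right).$$
Since $\varepsilon/G_0=Rk^\kappa/(32N)$, $k>s/2$ and $N\le49T$, the theorem follows. ∎

## D Proof of Theorem 5.2

Let $t=\lfloor T/2\rfloor$ and $M=\lfloor(1-1/e)^{-t}\rfloor$, so that $M\ge e^{T/5}$. Draw $M$ independent points from the uniform probability measure $\sigma$ on the unit ball. Let $\hat\sigma$ be their empirical measure.

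We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Section 5.1) in the following form. Suppose a class of sets has at most $\Pi$ traces on any $2M$ points. Then, with positive probability, every set $S$ in the class satisfies
$$\hat\sigma(S)\le2\sigma(S)+O\big(\ln(2\Pi)/M\big),\qquad\sigma(S)\le2\hat\sigma(S)+O\big(\ln(2\Pi)/M\big).\tag{9}$$
For intersections of $t$ halfspaces we may take $\Pi=(2M+1)^{(d+1)t}$, so $\ln\Pi=O(T^3)$. Let $\mathcal K$ be a sample that satisfies (9) for this class.

**(a) The set is easy:** Run $t$ steps of the center-of-gravity method on the unit ball, stopping if a subgradient vanishes. Each cut keeps every minimizer. It also keeps at most a $1-1/e$ fraction of the volume (Grünbaum, 1960).

The remaining region has measure at most $1/M$. By (9), it contains $O(T^3)$ points of $\mathcal K$, and one of them is $x^*$. These points form a set of description cost $O(\log T)$. Applying Theorem 3.1 to this set, with the remaining queries, proves the first claim.

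**(b) The hull is hard:** Let $r_0=10^{-3}$. For a unit vector $g$, the cap $\{x:\|x\|_2\le1,\ g\cdot x\ge r_0\}$ contains half of the ball of radius $1-r_0$ centered at $r_0g$. Its measure is therefore at least $\frac12(1-r_0)^{50T}\ge\frac12e^{-T/10}$.

For large $T$ this exceeds the error term $O(T^3/M)$ in (9), so every such cap meets $\mathcal K$. Hence $\operatorname{conv}\mathcal K$ contains the ball of radius $r_0$. Theorem 5.1, with $q=2$, $s=T$ and $R=r_0\sqrt T$, gives an instance whose minimizer lies in this ball and whose expected error is $\tilde\Omega(L/T^{(1+3\nu)/2})$. ∎
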